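# Corner contacts in finite volume and finite element discretizations of the high-contrast diffusion equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the 5-point cell-centered finite volume (FV) scheme with harmonic means and the linear finite element (FE) method on uniform planar square meshes, when highly-diffusive islands touch at corners. As the contrast $m$ grows on a fixed mesh, FV keeps such islands apart and FE joins them. We determine how the two behaviours are reconciled as the mesh size $h$ decreases. For a square made of four equal quadrants with arbitrary positive coefficients, we prove that on every aligned uniform mesh the two discrete side-to-side conductances are exactly $\sigma^*\tanh\Theta$ and $\sigma^*\coth\Theta$. Here $\sigma^*$ is the continuous conductance, and $\Theta$ is given by determinants formed from explicit Cauchy matrices. Hence the geometric mean of the two approximations is exact. We evaluate $\Theta$ as $h\to0$, including its constant term, uniformly for singular exponents bounded away from 1. This range includes $m\to\infty$.

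As an application, we consider any fixed pattern of highly-diffusive square tiles away from the boundary, and let $m\to\infty$ and $h\to0$ at arbitrary relative rates. We find the asymptotics of the small eigenvalues that corner contacts produce in the diagonally scaled matrices. The FV and FE eigenvalues are asymptotically equal if and only if $\log(1/h)/\sqrt m\to\infty$.

## 1 Introduction

A preconditioner built on the limit of infinite contrast depends on knowing what that limit is and when it is reached. Aksoylu and Yeter [2] showed that the cell-centered FV matrix has the same type of limit as the FE matrix studied in [1], so that one preconditioner serves both. They also extended the spectral analysis of Graham and Hagger [10] to FV. After diagonal scaling, each isolated highly-diffusive island contributes one small eigenvalue. These limits are taken at fixed mesh size.

The comparison raises a question when two islands share only a corner. No FV flux connects them, whereas they have a common FE degree of freedom. The two discretizations therefore disagree on the number of islands, although they approximate the same PDE. We ask what happens at finite contrast $m$ and finite mesh size $h$: how strongly does each discretization couple the islands, and where do the corresponding eigenvalues lie?

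The continuous problem is well understood. The two-phase checkerboard has conductivity $\sqrt m$ by the duality of Keller [12] and Dykhne [8]. Its field was computed by Berdichevskii [3], and Keller [13] treated corner contacts as conductances in a network. The four-phase formula was conjectured by Mortola and Steffé [17] and proved by Craster and Obnosov [5] and by Milton [16]. Kellogg [14] analyzed the singularity $r^\gamma$ at a cross point, which leads one to expect an error of order $h^{2\gamma}$ in the energy for fixed coefficients.

Less is known about the discrete problem. Romeu and Noetinger [18] expanded the FV conductivity in powers of the coefficient variance and found a strong bias and slow convergence. Berggren et al. [4] discussed the difficulties of standard methods on checkerboards. Recently, Liang, Ma, Wu and Xu [15] proved a condition number bound of the form $1+Cm^{-1}(1+\log N)^2$ for a Dirichlet–Neumann preconditioner, where $N$ is the number of cells across a tile. Their subdomains are defined through shared nodes, and so also depend on the element. We are not aware of an exact solution of either discrete cross-point problem on general uniform meshes, or of its asymptotics uniformly in the contrast.

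We solve both discrete problems for four equal quadrants on every uniform mesh (Theorem 1). We then derive the asymptotics of the solution, with an explicit constant (Theorem 2). In the two-phase case, as $m\to\infty$ and $h\to0$ at any relative rates, a corner contact acts as a conductance
$$
\sqrt m\,\tanh\frac{4\log(1/h)}{\pi\sqrt m}\quad\text{for FV},\qquad
\sqrt m\,\coth\frac{4\log(1/h)}{\pi\sqrt m}\quad\text{for FE}.
$$
For a fixed tile pattern away from the boundary, these conductances and the graph of contacts determine the eigenvalues in question (Theorem 3). All results concern two dimensions and uniform square meshes aligned with the coefficient.

Sections 2 and 3 describe the problem and the discretizations. Section 4 proves the exact formula, and Section 5 contains the singular perturbation analysis. Section 6 treats the diagonally scaled matrices. Section 7 compares the formulas on small meshes.

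## 2 The PDE and the two linear systems

Consider
$$
-\nabla\cdot(\alpha\nabla u)=f\ \text{ in }\Omega=(0,1)^2,\qquad u=0\ \text{ on }\partial\Omega .
$$
Fix a partition of $\Omega$ into $n_0\times n_0$ square *tiles*. Let $\Omega_H$ be a nonempty union of tiles that do not touch $\partial\Omega$. We set $\alpha=m\ge1$ on $\Omega_H$ and $\alpha=1$ elsewhere, and speak of high and low tiles. Each tile is divided into $N\times N$ square *cells*, so that $h=1/(n_0N)$. For either discretization matrix $K$, put
$$
D=\operatorname{diag}K,\qquad A=D^{-1/2}KD^{-1/2}.
$$
The eigenvalues of $A$ are $\lambda_1\le\lambda_2\le\cdots$.

The *islands* $\Omega_1,\dots,\Omega_s$ are the classes of high tiles connected through common sides. A *contact* is a tile vertex at which exactly two tiles are high and these two are diagonally opposite. Distinct islands can meet only at contacts. If contact $i$ joins the islands $k(i)$ and $l(i)$, define $s\times s$ symmetric matrices by
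$$
U^T\mathcal LU=\sum_i\big(U_{k(i)}-U_{l(i)}\big)^2,\qquad \mathcal M=\operatorname{diag}(|\Omega_1|,\dots,|\Omega_s|).
$$
Let $\mu_1\le\dots\le\mu_s$ be the eigenvalues of $\mathcal LU=\mu\mathcal MU$. Exactly $s_0$ of them vanish, where $s_0$ is the number of connected components of $\overline\Omega_H$.

## 3 The cell energies and the cross-point problem

Both discretizations come from an energy
$$
\mathcal E_{\mathcal R}(u)=\sum_{V\subset\mathcal R}\alpha_V\,e_V(u),
$$
where the sum runs over the cells $V$ of a region $\mathcal R$.

For FV, the *nodes* of a cell are its center and the midpoints $p$ of its four sides, and
$$
e_V(u)=2\sum_p(u_p-u_V)^2 .
$$
The *unknowns* are the center values. Minimizing over a midpoint value connects two adjacent centers by the harmonic mean of their coefficients. A side with Dirichlet data contributes $2\alpha_V$ to the diagonal. This is the scheme of [2].

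For FE, each cell is cut along a diagonal, and the nodes are the vertices. The unknowns are the vertex values not fixed by Dirichlet data. For either choice of diagonal,
$$
e_V(u)=\tfrac12\sum_{\text{sides }pq}(u_p-u_q)^2 .
$$

Let $S_N$ be a square of $2N\times2N$ cells. Let $\alpha$ take positive values $a,b,c,d$ on its upper left, upper right, lower left and lower right quadrants. The discrete *conductance* is
$$
\sigma_N=\min\{\mathcal E_{S_N}(u):\ u=0\text{ on the left side},\ u=1\text{ on the right side}\}.
$$
We write $\sigma_N^{FV}$ and $\sigma_N^{FE}$ for the two versions. Put
$$
\Sigma_1=a+b+c+d,\qquad \Sigma_3=abc+abd+acd+bcd,
$$
$$
\sigma^*=\sqrt{\frac{(a+c)(b+d)\,\Sigma_3}{(a+b)(c+d)\,\Sigma_1}},\qquad
x=\sqrt{\frac{\Sigma_1\Sigma_3}{(a+b)(c+d)(a+c)(b+d)}} .
$$
By reflection across the sides of the square and the Mortola–Steffé formula [5, 16], $\sigma^*$ is the conductance of the continuous problem. Expansion of both sides gives
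$$
(a+b)(c+d)(a+c)(b+d)=\Sigma_1\Sigma_3+(ad-bc)^2 .\tag{1}
$$
Hence $0<x\le1$, with equality exactly when $ad=bc$. The singular exponent $\gamma\in(0,1]$ is defined by
$$
x=\sin(\pi\gamma/2).
$$
At a contact we have the *binary case* $a=d=m$, $b=c=1$, in which
$$
\sigma^*=\sqrt m,\qquad x=\frac{2\sqrt m}{m+1},\qquad \gamma=\frac4\pi\arctan\frac1{\sqrt m}.\tag{2}
$$

### 3.1 Comparison of the two discretizations on four cells

In the binary case with $N=1$, direct elimination gives
$$
\sigma_1^{FV}=\frac{8m(m+1)}{(m+3)(3m+1)},\qquad
\sigma_1^{FE}=\frac{(m+3)(3m+1)}{8(m+1)} .
$$
As $m\to\infty$, the first tends to $8/3$ and the second grows like $3m/8$. Neither follows the true value $\sqrt m$.

## 4 Exact solution of the discrete cross-point problem

### 4.1 Preliminaries on the interface matrices

Let $L$ be the $N\times N$ symmetric matrix with $v^TLv=\sum_{i<N}(v_i-v_{i+1})^2$. Let $\mathbf e_i$ be the unit vectors and $\mathbf 1$ the vector of ones. Put
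$$
L_D=L+2\mathbf e_1\mathbf e_1^T,\qquad
R(z)=\tfrac12+\mathbf e_1^T(L+2\mathbf e_N\mathbf e_N^T+zI)^{-1}\mathbf e_1\quad(z\ge0).
$$
The first step superposes reflected potentials, an idea used for the continuous problem by Milton [16].

**Lemma 1.** *We have $\sigma_N^{FV}=\sigma^*F$, where*
$$
F=x\,\mathbf 1^T\big[(1-x^2)R(L_D)+x^2R(L)\big]^{-1}\mathbf 1 .
$$

*Proof.* Take one quadrant with unit coefficient, and number its rows and columns from the cross point. Let $E(f,g)$ be its minimal energy given the midpoint values $f$ on the vertical interface, $g$ on the horizontal interface, and $0$ on the outer vertical side.

The vertical couplings in each column are given by $L_D$ if $g=0$, and by $L$ if $g$ is free. After diagonalizing them, a mode with eigenvalue $z$ and interface value $\hat f$ has energy
$$
\min_v\ 2(\hat f-v_1)^2+v^T(L+2\mathbf e_N\mathbf e_N^T+zI)v=\hat f^2/R(z).
$$
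Therefore
$$
E(f,0)=f^TR(L_D)^{-1}f=:|f|_0^2,\qquad \min_gE(f,g)=f^TR(L)^{-1}f=:|f|_1^2 .
$$

Let $f_1,f_2$ be the values on the upper and lower vertical interfaces, and let $\delta=f_1-f_2$. Since $E$ is a quadratic form, the left half has energy
$$
aE(f_1,g)+cE(f_2,g)=(a+c)E(\bar f,g)+\frac{ac}{a+c}E(\delta,0),\qquad \bar f=\frac{af_1+cf_2}{a+c}.
$$
The right half is treated in the same way after subtracting the constant 1. Its weighted mean of $f_1,f_2$ is $\bar f-\rho\delta$, where $\rho=(ad-bc)/((a+c)(b+d))$. Minimizing over both horizontal interfaces leaves
$$
(a+c)|\bar f|_1^2+(b+d)|\bar f-\rho\delta-\mathbf 1|_1^2+q|\delta|_0^2,\qquad q=\frac{\Sigma_3}{(a+c)(b+d)} .
$$
The minimum over $\bar f$ is $p|\mathbf 1+\rho\delta|_1^2+q|\delta|_0^2$, with $p=(a+c)(b+d)/\Sigma_1$. The minimum of this over $\delta$ is
$$
\mathbf 1^T\big[p^{-1}R(L)+\rho^2q^{-1}R(L_D)\big]^{-1}\mathbf 1 .
$$
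Finally, $p\rho^2/q=(1-x^2)/x^2$ by (1), and $px=\sigma^*$. ∎

For $1\le j\le N$, define
$$
\theta_j=\frac{(2j-1)\pi}{4N},\qquad t_j=\sin^2\theta_j,\qquad
G(z)=\sum_{l=1}^N\frac1{z+t_l},\qquad w_j=\frac1{G(t_j)} .
$$
Let $T=\operatorname{diag}(t_j)$, $\Lambda=T^{-1}$, $Y=(I-T)(I+T)^{-1}$ and $\beta=(\sqrt{w_j})_j$. The two Cauchy matrices of this article are
$$
X_0=\left[\frac{\sqrt{w_jw_k}}{t_j+t_k}\right]_{j,k=1}^N,\qquad X_1=Y^{1/2}X_0Y^{1/2}.
$$
They depend on $N$ only.

The matrix $X_0$ is the Gram matrix of the functions $\sqrt{w_j}\,e^{-t_jy}$ in $L^2(0,\infty)$. It is also similar to $[w_j/(t_j+t_k)]$, which is row-stochastic by the definition of $w_j$. Hence both $X_0$ and $X_1$ have their eigenvalues in $(0,1]$, and 1 is an eigenvalue of $X_0$. Moreover,
$$
TX_0+X_0T=\beta\beta^T.\tag{3}
$$
Determinants of matrices of this form are familiar from reflectionless potentials [11].

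**Lemma 2.** *In an orthonormal eigenbasis of $L_D$, there is a positive diagonal matrix $B$ such that*
$$
R(L_D)=B(\Lambda+I)B,\qquad R(L)-R(L_D)=BX_0(\Lambda-I)X_0B,\qquad \mathbf 1=B\Lambda\beta .
$$

*Proof.* The eigenvalues of $L_D$ are $4t_j$, with eigenvectors $v_j(i)=\sqrt{2/N}\sin((2i-1)\theta_j)$. Thus $v_j(1)^2=2t_j/N$ and $v_j(N)^2=2(1-t_j)/N$. Reversing the indices turns $L_D$ into $L+2\mathbf e_N\mathbf e_N^T$. Consequently,
$$
R(4z)=\frac12+\sum_l\frac{2(1-t_l)/N}{4z+4t_l}=\frac{(1+z)G(z)}{2N},
\qquad
1-2\mathbf e_1^T(L_D+4zI)^{-1}\mathbf e_1=\frac{zG(z)}N .\tag{4}
$$
Take $B_{jj}=v_j(1)/(2\sqrt{w_j})$. The first identity follows from (4) at $z=t_j$. The third follows from $\mathbf 1=2L_D^{-1}\mathbf e_1$.

By the Sherman–Morrison formula and (4),
$$
(L+4t_lI)^{-1}-(L_D+4t_lI)^{-1}=\frac{2Nw_l}{t_l}\,(L_D+4t_lI)^{-1}\mathbf e_1\mathbf e_1^T(L_D+4t_lI)^{-1}.
$$
Multiply by $2(1-t_l)/N$ and sum over $l$. The $(j,k)$ entry of $R(L)-R(L_D)$ is then
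$$
\frac{v_j(1)v_k(1)}4\sum_l\frac{w_l\,(t_l^{-1}-1)}{(t_j+t_l)(t_l+t_k)},
$$
which is the second identity. ∎

### 4.2 The main result on the conductances

For $0\le x<1$, put
$$
J_r(x)=\frac{\det(I+xX_r)}{\det(I-xX_r)}\quad(r=0,1),\qquad \Theta_N=\tfrac12\log\big(J_0(x)J_1(x)\big).
$$

**Theorem 1.** *Let $N\ge1$ and $a,b,c,d>0$. If $ad\ne bc$, then*
$$
\sigma_N^{FV}=\sigma^*\tanh\Theta_N,\qquad \sigma_N^{FE}=\sigma^*\coth\Theta_N .
$$
*If $ad=bc$, both conductances equal $\sigma^*$. In all cases, $\sqrt{\sigma_N^{FV}\sigma_N^{FE}}=\sigma^*$.*

*Proof.* Write $X=X_0$, $\xi=\Lambda\beta$ and $H=\Lambda+I+x^2X(\Lambda-I)X$. The matrix $H$ is positive definite, and Lemmas 1 and 2 give $F=x\,\xi^TH^{-1}\xi$. By (3), $\xi\xi^T=\Lambda X+X\Lambda$. Therefore
$$
\begin{aligned}
H\pm x\,\xi\xi^T&=(I\pm xX)\Lambda(I\pm xX)+I-x^2X^2\\
&=(I\pm xX)(\Lambda+I)(I\pm xYX).
\end{aligned}
$$
Taking determinants yields
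$$
(1\pm F)\det H=\det(\Lambda+I)\det(I\pm xX_0)\det(I\pm xX_1).
$$
For $x<1$ this gives $(1+F)/(1-F)=e^{2\Theta_N}$. For $x=1$ it gives $F=1$. This proves the FV assertions.

For FE we use the classical duality of planar networks [7]. Consider the FV network with coefficient $1/\alpha$ and electrodes on the top and bottom sides. Its unit flows correspond to vertex functions $\psi$ that equal 0 on the left side and 1 on the right side. The flux through a cell side $pq$ is $\pm(\psi_p-\psi_q)$.

Each link from the center of a cell $V$ to a midpoint has resistance $\alpha_V/2$. The dissipation of the flow is therefore exactly the FE energy of $\psi$ for the coefficient $\alpha$. Thomson's principle and a reflection in the diagonal give
$$
\sigma_N^{FE}(a,b,c,d)=1\big/\sigma_N^{FV}(1/a,1/c,1/b,1/d).
$$
This substitution leaves $x$ unchanged and replaces $\sigma^*$ by $1/\sigma^*$. ∎

*Remark 1.* In the binary case, the identity $\sigma_N^{FV}\sigma_N^{FE}=m$ follows from duality alone. For four phases it also uses Lemma 1. By Galerkin orthogonality, $\sigma^*(\coth\Theta_N-1)$ is the squared FE error in the energy norm. Theorem 1 thus gives this error exactly on every mesh.

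## 5 Singular perturbation analysis in the mesh size and the contrast

Fix $\gamma_0<1$, let $0<\gamma\le\gamma_0$, and let $x=\sin(\pi\gamma/2)$. In this section the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\gamma_0$.

Fedele and Gebert [9] found leading terms involving $\arcsin(x)\log N$ for determinants formed from truncated Hilbert matrices. Our matrices are different, and we need the constant term. We obtain it by matching explicit solutions at the scale of a cell and at the scale of the whole square.

### 5.1 Preliminaries on a comparison principle

The function $G$ is the logarithmic derivative of $\cosh(2N\operatorname{arsinh}\sqrt z)$, a polynomial of degree $N$ whose zeros are the numbers $-t_j$. It follows that $X_r$ has entries $(w_j^{(r)}w_k^{(r)})^{1/2}/(t_j+t_k)$, where
$$
w_j^{(r)}=\frac1N\sqrt{t_j(1-t_j)}\;\omega_r(t_j)\coth\big(2N\operatorname{arsinh}\sqrt{t_j}\big),\qquad
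\omega_0(t)=\frac1{\omega_1(t)}=\sqrt{\frac{1+t}{1-t}} .\tag{5}
$$
In particular, $\operatorname{tr}X_r\lesssim\sum_{j\le N}1/j$. For a function $\psi$ on $[0,1]$, define
$$
(\mathcal K_r\psi)(z)=\sum_{j=1}^N\frac{w_j^{(r)}\psi(t_j)}{z+t_j}.
$$

**Lemma 3.** *Let $0\le x_\pm<1$. If $1+x_-\mathcal K_r\psi\le\psi\le1+x_+\mathcal K_r\psi$ on $[0,1]$, then*
$$
J_r(x_-)\le\psi(0)\le J_r(x_+).
$$

*Proof.* Write $X=X_r$ and $\beta_j=(w_j^{(r)})^{1/2}$, so that $TX+XT=\beta\beta^T$. Then
$$
T(I+x_+X)T^{-1}=I-x_+X+x_+\beta\beta^TT^{-1}.
$$
Taking determinants gives $J_r(x_+)=1+x_+\beta^TT^{-1}(I-x_+X)^{-1}\beta$.

The vector $y_j=\beta_j\psi(t_j)$ satisfies $(I-x_+X)y\le\beta$ entrywise. The inverse of $I-x_+X$ is entrywise nonnegative, by its Neumann series. Hence
$$
\psi(0)\le1+x_+\beta^TT^{-1}y\le J_r(x_+).
$$
The lower bound is proved in the same way. ∎

### 5.2 The two limiting equations

Let $\tau=(1+\gamma)/2$ and $z=1/\cosh\eta$. Define
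$$
\Psi_0(z)=\frac{\cosh\tau\eta}{\sqrt2\cos(\pi\tau/2)\cosh(\eta/2)},\qquad
\Psi_1(z)=\frac{\sinh\tau\eta}{\sqrt2\sin(\pi\tau/2)\sinh(\eta/2)} .
$$

**Lemma 4.** *For $r=0,1$ and $0<z\le1$,*
$$
\Psi_r(z)=1+\frac x\pi\int_0^1\frac{\omega_r(t)\Psi_r(t)}{z+t}\,dt .\tag{6}
$$
*On this interval, $\Psi_r(z)\asymp z^{-\gamma/2}$ and $\Psi_r(z)=c_rz^{-\gamma/2}(1+O(z))$. The constants satisfy $c_r\asymp1$ and $c_0c_1=2^\gamma/\cos(\pi\gamma/2)$.*

*Proof.* Both expressions are even and holomorphic in the strip $|\operatorname{Im}\eta|<\pi$. They therefore define holomorphic functions of $z$ on the Riemann sphere minus $[-1,0]$. They equal 1 at $z=\infty$, where $\eta=i\pi/2$. At the ends of the cut they are $O(|z|^{-\gamma/2})$ and $O(|z+1|^{-1/2})$.

Let $t=1/\cosh\eta$ with $\eta>0$. The points $-t\mp i0$ correspond to $\eta\pm i\pi$. We have $\cos\pi\tau=-x$ and $\omega_0(t)=\coth(\eta/2)$, so the addition formulas give
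$$
\Psi_r(-t-i0)-\Psi_r(-t+i0)=2ix\,\omega_r(t)\Psi_r(t).
$$
Cauchy's formula now yields (6).

The estimates follow from
$$
\frac{e^{\tau\eta}\pm e^{-\tau\eta}}{e^{\eta/2}\pm e^{-\eta/2}}=e^{\gamma\eta/2}\,\frac{1\pm e^{-(1+\gamma)\eta}}{1\pm e^{-\eta}},
\qquad e^\eta=\frac{1+\sqrt{1-z^2}}z .
$$
They give $c_0=2^{(\gamma-1)/2}/\cos(\pi\tau/2)$ and $c_1=2^{(\gamma-1)/2}/\sin(\pi\tau/2)$. ∎

The second equation is solved by a power of an elliptic function, as is the continuous checkerboard problem [3]. Let $\wp$ be the Weierstrass function with periods $2\pm2i$. We use the following standard properties of this square lattice.

- We have $\wp(i\zeta)=-\wp(\zeta)$.
- Modulo periods, the only zero of $\wp$ is a double zero at $2$.
- On $(0,2]$ the function decreases from $+\infty$ to $0$, and $\wp'^2=4\wp(\wp^2+\ell^4)$ for some $\ell>0$.

Integrating the differential equation over $(0,2)$ gives
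$$
\ell=\frac{\Gamma(1/4)^2}{8\sqrt\pi}=0.92703\ldots
$$
With $\nu=(1-\gamma)/2$ and $k_j=(j-\frac12)\pi$, define
$$
\phi(k)=\frac1{\Gamma(\gamma)}\int_0^2\wp(t)^\nu\,\frac{\cosh k(1-t)}{\cosh k}\,dt\qquad(k\ge0).
$$

**Lemma 5.** *The function $\phi$ satisfies*
$$
\phi(k)=x\sum_{j\ge1}\frac{2k_j\coth k_j}{k^2+k_j^2}\,\phi(k_j),\qquad
\phi(0)=\ell^{-\gamma}\,\frac{\Gamma(1+\gamma/4)\,\Gamma(1/2-\gamma/4)}{\sqrt\pi\,\Gamma(1+\gamma)} .\tag{7}
$$
*For $k\ge1$, we have $\phi(k)\asymp k^{-\gamma}$ and $\phi(k)=k^{-\gamma}+O(1/k)$.*

*Proof.* In the square with corners $0,2,2+2i,2i$, the function $\wp$ has zeros and poles only at the corners. Take the branch of $\wp^\nu$ that is positive on $(0,2)$. Since $\wp(\zeta)\sim\zeta^{-2}$ at 0, this branch equals $e^{-i\pi\nu}\wp(y)^\nu$ at $\zeta=iy$.

The half-turn $\zeta\mapsto2+2i-\zeta$ preserves $\wp$ and fixes $1+i$, so it preserves the branch. It changes the signs of both $\cos(k_j(\zeta-i))$ and $d\zeta$. Hence it preserves the form $\wp(\zeta)^\nu\cos(k_j(\zeta-i))\,d\zeta$. The singularities of this form are integrable, and its integral around the square vanishes. By the symmetry, the bottom and left sides already sum to zero:
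$$
\int_0^2\wp(t)^\nu\cos\big(k_j(t-i)\big)\,dt=ie^{-i\pi\nu}\int_0^2\wp(y)^\nu\cosh k_j(1-y)\,dy .
$$
Taking imaginary parts and using $\cos\pi\nu=x$, we obtain
$$
\frac1{\Gamma(\gamma)}\int_0^2\wp(t)^\nu\sin k_jt\,dt=x\coth k_j\;\phi(k_j).
$$
On $(0,2)$ we have the Fourier expansion
$$
\frac{\cosh k(1-t)}{\cosh k}=\sum_{j\ge1}\frac{2k_j\sin k_jt}{k^2+k_j^2}.
$$
Its partial sums are uniformly bounded, because the function has bounded variation. Termwise integration proves the first identity in (7).

The substitution $\wp=\ell^2y$ gives
$$
\int_0^2\wp^\nu\,dt=\frac{\ell^{-\gamma}}2\int_0^\infty\frac{y^{-\gamma/2}\,dy}{\sqrt{1+y^2}}
=\frac{\ell^{-\gamma}}{4\sqrt\pi}\,\Gamma\Big(\frac\gamma4\Big)\Gamma\Big(\frac12-\frac\gamma4\Big),
$$
which proves the second.

Finally, $\wp(t)^\nu=t^{\gamma-1}+O(1)$ on $(0,2)$, and the hyperbolic kernel equals $(e^{-kt}+e^{-k(2-t)})/(1+e^{-2k})$. This gives $\phi(k)=k^{-\gamma}+O(1/k)$. The kernel is at least $e^{-kt}$, and $\wp^\nu\asymp t^{\gamma-1}$ on $(0,1]$. Restricting the integral to $(0,1/k)$ therefore gives $\phi(k)\gtrsim k^{-\gamma}$. ∎

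### 5.3 The main results on the asymptotic behaviour

**Theorem 2.** *Let $0<\gamma\le\gamma_0<1$ and $N\ge2$. Then*
$$
\Theta_N=\gamma\log N+\log\kappa(\gamma)+O\big(\gamma\,N^{-(1-\gamma_0)/2}\log N\big),
$$
*where the implied constant depends only on $\gamma_0$, and*
$$
\kappa(\gamma)=\left(\frac{16\sqrt{2\pi}}{\Gamma(1/4)^2}\right)^{\gamma}
\frac{\Gamma(1+\gamma/4)\,\Gamma(1/2-\gamma/4)}{\Gamma(1+\gamma)\sqrt{\pi\cos(\pi\gamma/2)}} .
$$

*Proof.* For bounded $N$, both $\Theta_N$ and $\log\kappa(\gamma)$ are $O(\gamma)$. We may therefore assume that $N$ is large in terms of $\gamma_0$. Fix $r$, and put $\varepsilon=N^{-(1-\gamma_0)/2}$ and
$$
\Phi(z)=c_r(2N)^\gamma\phi(2N\sqrt z),\qquad \Phi_\infty(z)=c_rz^{-\gamma/2},\qquad \psi=\Phi+\Psi_r-\Phi_\infty .
$$
By Lemma 4, $\psi$ extends continuously to $[0,1]$, with $\psi(0)=\Phi(0)$. We verify the hypothesis of Lemma 3.

Extend the definition of $\theta_j$ to all $j\ge1$, so that $k_j=2N\theta_j$. Let $\Delta_j$ be the interval of length $\pi/(2N)$ centered at $\theta_j$. Combining (6), (7) and
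$$
\Phi_\infty(z)=\frac x\pi\int_0^\infty\frac{\Phi_\infty(t)}{z+t}\,dt,
$$
we obtain $\psi(z)-1=x\sum_{j\ge1}(\mathsf a_j+\mathsf b_j-\mathsf c_j)$ for $0<z\le1$. Here
$$
\mathsf a_j=\frac{\theta_j\coth k_j}N\,\frac{\Phi(\theta_j^2)}{z+\theta_j^2},\qquad
\mathsf b_j=\frac2\pi\int_{\Delta_j}\frac{\sin\theta\cos\theta\,(\omega_r\Psi_r)(\sin^2\theta)}{z+\sin^2\theta}\,d\theta,\qquad
\mathsf c_j=\frac2\pi\int_{\Delta_j}\frac{\theta\,\Phi_\infty(\theta^2)}{z+\theta^2}\,d\theta ,
$$
and $\mathsf b_j=0$ for $j>N$. We compare these terms with the terms $\mathsf n_j$ of $\mathcal K_r\psi$, measuring errors against $\mathsf y_j$:
$$
\mathsf n_j=\frac{w_j^{(r)}\psi(t_j)}{z+t_j}\quad(j\le N),\qquad \mathsf y_j=\frac{\theta_j^{1-\gamma}}{N(z+\theta_j^2)} .
$$
By (6) and (7), the positive functions $\Phi$ and $\Psi_r$ decrease, while $z\Phi(z)$ and $z\Psi_r(z)$ increase. A small relative change of the argument thus causes a relative change of at most the same order in their values. The same holds for $\tanh$ and $\coth$.

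**Case 1:** $j\le\sqrt N$. Here $\theta_j^2=O(1/N)$. By (5) and Lemmas 4 and 5, the ratios
$$
\frac{t_j}{\theta_j^2},\qquad \frac{Nw_j^{(r)}}{\theta_j\coth k_j},\qquad \frac{\psi(t_j)}{\Phi(\theta_j^2)}
$$
are all $1+O(1/N)$. Since $\mathsf a_j\asymp\mathsf y_j$, we get $|\mathsf a_j-\mathsf n_j|\lesssim\mathsf y_j/N$. The integrands of $\mathsf b_j$ and $\mathsf c_j$ have ratio $1+O(\theta^2)$. Hence
$$
|\mathsf b_j-\mathsf c_j|\lesssim\int_{\Delta_j}\frac{\theta^{3-\gamma}}{z+\theta^2}\,d\theta\lesssim\theta_j^2\,\mathsf y_j\lesssim\mathsf y_j/N .
$$

**Case 2:** $j>\sqrt N$. Lemma 5 gives $\Phi=\Phi_\infty(1+O(j^{\gamma-1}))$ at $\theta_j^2$, and also at $t_j$ if $j\le N$. The hyperbolic cotangents in $\mathsf a_j$ and (5) are $1+O(1/j)$. The integrand of $\mathsf c_j$ varies by a factor $1+O(1/j)$ over $\Delta_j$. Therefore
$$
|\mathsf a_j-\mathsf c_j|\lesssim j^{\gamma-1}\mathsf y_j .
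$$
For $j\le N$, the integrand of $\mathsf b_j$ is a product of two factors. The first, $\cos\theta\,\omega_r(\sin^2\theta)$, is bounded and Lipschitz on $[0,\pi/2]$. The second has size $N\mathsf y_j$ and varies by a factor $1+O(1/j)$ over $\Delta_j$. Replacing the integrand by its midpoint value, and using (5) and $\psi(t_j)=\Psi_r(t_j)(1+O(j^{\gamma-1}))$, gives
$$
|\mathsf b_j-\mathsf n_j|\lesssim j^{\gamma-1}\mathsf y_j .
$$

In Case 2 we have $j^{\gamma-1}\le\varepsilon$. Also, $\sum_{j>N}j^{\gamma-1}\mathsf y_j\lesssim N^\gamma\sum_{j>N}j^{-2}\lesssim\varepsilon$. The two cases together yield
$$
|\psi-1-x\mathcal K_r\psi|\lesssim x\varepsilon\Big(1+\sum_{j\le N}\mathsf y_j\Big).
$$
They also show that $\psi(t_j)\asymp\theta_j^{-\gamma}$ for all $j\le N$. Thus every $\mathsf n_j$ is positive, and $\mathsf n_j\asymp\mathsf y_j$ when $\theta_j\le\pi/4$. Moreover, $\mathsf y_j\asymp1/N$ whenever $\pi/8\le\theta_j\le\pi/2$. It follows that
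$$
1+\sum_{j\le N}\mathsf y_j\lesssim\sum_{j\le N}\mathsf n_j=\mathcal K_r\psi .
$$

The hypothesis of Lemma 3 therefore holds with $x_\pm=x(1\pm C\varepsilon)$ on $(0,1]$, and at 0 by continuity. On $[x_-,x_+]$, the derivative of $\log J_r$ is at most $2\operatorname{tr}X_r/(1-x_+^2)\lesssim\log N$. Consequently,
$$
\log J_r(x)=\log\big(c_r(2N)^\gamma\phi(0)\big)+O(x\varepsilon\log N).
$$
Average over $r=0,1$ and insert the values of $c_0c_1$, $\phi(0)$ and $\ell$. ∎

Define
$$
y=\frac{4\log N}{\pi\sqrt m},\qquad g^{FV}=\sqrt m\,\tanh y,\qquad g^{FE}=\sqrt m\,\coth y.\tag{8}
$$

**Corollary 1.**

*(i) For fixed $a,b,c,d>0$ with $ad\ne bc$, as $N\to\infty$,*
$$
\sigma^*-\sigma_N^{FV}\ \sim\ \sigma_N^{FE}-\sigma^*\ \sim\ 2\sigma^*\kappa(\gamma)^{-2}N^{-2\gamma}.
$$

*(ii) In the binary case, as $m,N\to\infty$ at arbitrary relative rates, each discretization satisfies*
$$
\sigma_N=g\,\big(1+O(m^{-1}+1/\log N)\big),
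$$
*with the corresponding $g$ from (8).*

*Proof.* Part (i) is immediate from Theorems 1 and 2. For (ii), we have $\log\kappa(\gamma)=O(\gamma)$ and, by (2), $\gamma=\frac4{\pi\sqrt m}(1+O(1/m))$. Hence $\Theta_N=y\,(1+O(1/m+1/\log N))$. The logarithmic derivative of $\tanh y$ with respect to $\log y$ lies in $[0,1]$, so this relative error carries over. ∎

*Remark 2.* Let $\gamma_E$ be Euler's constant. Then $\log\kappa(\gamma)=\gamma\log(4e^{\gamma_E}/\ell)+O(\gamma^2)$. Letting $m\to\infty$ first gives
$$
\lim_{m\to\infty}\sigma_N^{FV}=2\operatorname{tr}(X_0+X_1)=\frac4\pi\log\frac{4e^{\gamma_E}N}{\ell}+o(1)\qquad(N\to\infty).\tag{9}
$$
For large $m$ and $N$, the ratio of $\sigma_N^{FV}$ to this limit is asymptotic to $(\tanh y)/y$. The infinite-contrast limit therefore describes the FV contact accurately precisely when $\log N\ll\sqrt m$. In that range the FV conductance is a vanishing fraction of the true one.

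## 6 Spectral analysis of the diagonally scaled matrices

We return to the setting of Section 2 and treat both discretizations at once, writing $g$ for the corresponding quantity in (8). The tile pattern is fixed, and constants may depend on it. We let $m,N\to\infty$, with $N$ a power of two. All $o(1)$ terms are uniform in the functions and vectors considered.

Put $\varrho=\min(\log N,\sqrt m)$ and $M=\lfloor\sqrt\varrho\rfloor$. From (8) we have $\varrho\lesssim g\le2m/\varrho$. Hence
$$
M\to\infty,\qquad M/g\to0,\qquad Mg/m\to0 .\tag{10}
$$

### 6.1 Localization at a contact

In both discretizations, $e_V(u)$ is comparable to the squared oscillation of $u$ over the nodes of $V$. Cells with a common side also share a node. The usual Poincaré inequality for grid functions therefore takes the following form.

Let $\mathcal R$ be a side-connected union of boundedly many squares from a grid whose squares have $n'\times n'$ cells. Let $\bar u$ be the mean of $u$ over a fixed positive fraction of the unknowns in $\mathcal R$. Then
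$$
\sum_{V\subset\mathcal R}\max_V|u-\bar u|^2\lesssim n'^2\sum_{V\subset\mathcal R}e_V(u).\tag{11}
$$
If $u$ vanishes along a side of one of the squares, then (11) also holds with $\bar u=0$. The last sum is at most $\mathcal E_{\mathcal R}(u)$. It equals $\mathcal E_{\mathcal R}(u)/m$ if $\mathcal R$ consists of high cells.

Let $n=N/4$, and let $S$ be the square of $2n\times2n$ cells centered at a contact. Such squares are pairwise disjoint, and Corollary 1 gives $\sigma_n=g(1+o(1))$. After a reflection, the high quadrants are the upper left one, $S^1$, and the lower right one, $S^2$. We measure the distance $|\cdot|_\infty$ from the contact in cells.

Let $\Pi$ be the function of the polar angle that equals 0 on $[\pi/2,5\pi/4]$, equals 1 on $[-\pi/2,\pi/4]$, and is linear in between. Away from the contact, it vanishes on $S^1$ and on the left side of $S$. It equals 1 on $S^2$ and on the right side. The next lemma uses the slicing argument of De Giorgi [6].

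**Lemma 6.** *Let $u$ be a nodal function on $S$, with means $U^1,U^2$ over $S^1,S^2$. There are numbers $W^1,W^2$ and a nodal function $v$ such that $v=W^1+(W^2-W^1)\Pi$ for $|\cdot|_\infty\ge n/2$, and*
$$
|W^j-U^j|^2\lesssim\frac Mm\,\mathcal E_S(u),\qquad
\mathcal E_S(v)\le\Big(1+\frac CM\Big)\mathcal E_S(u)+CM\,(W^2-W^1)^2 .
$$

*Proof.* For large $N$, the rings $\mathcal A_i=\{2^{-i-1}n\le|\cdot|_\infty\le2^{-i}n\}$, $0\le i\le M$, are unions of cells. Choose $i\in\{1,\dots,M\}$ with $\mathcal E_{\mathcal A_i}(u)\le\mathcal E_S(u)/M$. Let $W^j$ be the mean of $u$ over $\mathcal A_i\cap S^j$.

Apply (11) on $S^j$, and on the part of each pair of consecutive rings that lies in $S^j$. Summing the differences of successive means and using the Cauchy–Schwarz inequality gives the first estimate.

Put $u^*=W^1+(W^2-W^1)\Pi$ and $n'=2^{-i}n$. On $\mathcal A_i\cap S^j$ we have $u^*=W^j$. Elsewhere, $u^*$ is a convex combination of $W^1$ and $W^2$. Applying (11) on the two high parts of the ring and on the whole ring gives
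$$
\sum_{V\subset\mathcal A_i}\alpha_V\max_V|u-u^*|^2\lesssim n'^2\,\mathcal E_{\mathcal A_i}(u).
$$
Let $\chi$ equal 1 inside the ring, equal 0 outside it, and be linear in $|\cdot|_\infty$ on it. Set $v=u^*+\chi(u-u^*)$. Since $\chi$ oscillates by $O(1/n')$ on a cell,
$$
\mathcal E_{\mathcal A_i}(v)\lesssim\mathcal E_{\mathcal A_i}(u)+\mathcal E_{\mathcal A_i}(u^*).
$$
We have $v=u$ inside the ring and $v=u^*$ outside it. Finally, $\Pi$ is constant on each high quadrant and satisfies $|\nabla\Pi|\lesssim1/|\cdot|_\infty$. It therefore has energy $O(1)$ on each ring. Summing over the rings proves the second estimate. ∎

### 6.2 Lower and upper bounds for the energy

In each island $\Omega_k$ choose one tile, and let $Z_k$ be its central square of $N/2\times N/2$ cells. Let $U(u)\in\mathbb R^s$ be the vector of means of $u$ over the unknowns in $Z_1,\dots,Z_s$. Write $\mathcal E=\mathcal E_\Omega$ and $|U|_{\mathcal M}^2=U^T\mathcal MU$.

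**Lemma 7.**

*(i) Every nodal function $u$ that vanishes on $\partial\Omega$ satisfies, with $U=U(u)$,*
$$
g\,U^T\mathcal LU\le(1+o(1))\,\mathcal E(u),\qquad |U|^2\lesssim\mathcal E(u).
$$

*(ii) There is a linear map $U\mapsto u$ into such functions with $U(u)=U$ and*
$$
\mathcal E(u)\le(1+o(1))\,g\,U^T\mathcal LU+C|U|^2 .
$$

*Proof.* (i) Apply Lemma 6 at a contact. The function $v$ equals $W^1$ on the left side of $S$ and $W^2$ on the right side. Hence $\sigma_n(W^2-W^1)^2\le\mathcal E_S(v)$, and (10) gives
$$
g\,(W^2-W^1)^2\le(1+o(1))\,\mathcal E_S(u).
$$
Suppose $S^j\subset\Omega_k$. By Lemma 6 and by (11) on $\Omega_k$,
$$
g\,|W^j-U_k|^2\lesssim\frac{Mg}m\,\mathcal E(u)=o(1)\,\mathcal E(u).
$$
Summing over the disjoint contact squares and using the triangle inequality proves the first bound. The second is (11) on $\Omega$ with $\bar u=0$.

(ii) Apply Lemma 6 to the minimizer that defines $\sigma_n$. This function equals 0 along a side of $S^1$ and 1 along a side of $S^2$. By (11), its means satisfy $|U^1|+|U^2-1|\lesssim\sqrt{g/m}$. Thus $W^2-W^1=1+o(1)$. The function $\hat v=(v-W^1)/(W^2-W^1)$ equals $\Pi$ for $|\cdot|_\infty\ge n/2$, and $\mathcal E_S(\hat v)\le(1+o(1))g$.

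Given $U$, prescribe the following values:

- $0$ on $\partial\Omega$;
- $U_k$ on the part of $\overline\Omega_k$ outside the contact squares;
- $U_{k(i)}+(U_{l(i)}-U_{k(i)})\Pi$ on the part $|\cdot|_\infty\ge n/2$ of contact square $i$, labeled so that $S^1\subset\Omega_{k(i)}$.

These data define a Lipschitz function on a polygonal set, and neither the function nor the set depends on $m$ or $N$. Choose a Lipschitz extension to $\overline\Omega$ for each coordinate vector $U$, and extend linearly in $U$. Use its nodal values outside the contact squares. Inside contact square $i$, use $U_{k(i)}+(U_{l(i)}-U_{k(i)})\hat v$.

Outside the contact squares, high cells carry no energy and low cells carry $O(|U|^2)$ in total. The resulting function equals $U_k$ on $Z_k$. This proves (ii). ∎

### 6.3 The main result on the small eigenvalues

**Theorem 3.** *Fix a tile pattern as in Section 2. Let $m\to\infty$ and $N\to\infty$ at arbitrary relative rates, with $N$ a power of two. For both discretizations,*
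$$
\lambda_k\asymp h^2/m\quad(1\le k\le s_0),\qquad \lambda_{s+1}\gtrsim h^2 .
$$
*For $s_0<k\le s$,*
$$
\lambda_k^{FV}\sim\frac{\mu_kh^2}{4\sqrt m}\,\tanh\frac{4\log(1/h)}{\pi\sqrt m},\qquad
\lambda_k^{FE}\sim\frac{\mu_kh^2}{4\sqrt m}\,\coth\frac{4\log(1/h)}{\pi\sqrt m}.
$$
*In particular, for these $k$, the ratio $\lambda_k^{FV}/\lambda_k^{FE}$ tends to 1 if and only if $\log(1/h)/\sqrt m\to\infty$.*

*Proof.* Put $|u|_D=\frac h{2\sqrt m}(u^TDu)^{1/2}$. The numbers $\tilde\lambda_k=4m\lambda_k/h^2$ are the min–max values of $\mathcal E(u)/|u|_D^2$. For FV, the midpoint values in this quotient are chosen to minimize $\mathcal E$. Any other choice gives an upper bound.

We first compare $|u|_D$ with $U=U(u)$. Let $\bar u$ equal $U_k$ at the unknowns in $\overline\Omega_k$, and 0 at the remaining unknowns. At an FE contact vertex, take either value.

In $\overline\Omega_H$ we have $D_{pp}\le4m$, with equality at all but $O(1/h)$ unknowns. Elsewhere, $D_{pp}\le8$. Thus $|\bar u|_D=(1+O(h))|U|_{\mathcal M}$. Applying (11) on each island and on $\Omega$ gives $|u-\bar u|_D^2\lesssim\mathcal E(u)/m$. Therefore
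$$
\big||u|_D-|U|_{\mathcal M}\big|\lesssim h|U|+\sqrt{\mathcal E(u)/m}.\tag{12}
$$

For the upper bounds, let $k\le s$. Let $U$ range over the span of the first $k$ eigenvectors of $(\mathcal L,\mathcal M)$, and use Lemma 7(ii). Since $g/m\to0$, (12) gives $|u|_D=(1+o(1))|U|_{\mathcal M}$. Hence
$$
\tilde\lambda_k\le(1+o(1))\,g\mu_k+C.
$$

For the lower bounds we distinguish three cases.

**Case 1:** $k\le s_0$. Lemma 7(i) and (12) give $|u|_D^2\lesssim\mathcal E(u)$ for every $u$. Thus $\tilde\lambda_k\gtrsim1$.

**Case 2:** $s_0<k\le s$. Require $U(u)$ to be $\mathcal M$-orthogonal to the first $k-1$ eigenvectors. These are $k-1$ linear conditions on $u$. Lemma 7(i) gives $g\mu_k|U|_{\mathcal M}^2\le(1+o(1))\mathcal E(u)$. By (12) and $g/m\to0$,
$$
|u|_D^2\le(1+o(1))\,\mathcal E(u)/(g\mu_k).
$$
Thus $\tilde\lambda_k\ge(1-o(1))g\mu_k$.

**Case 3:** $k=s+1$. Impose the $s$ conditions $U(u)=0$. Then (12) gives $\tilde\lambda_{s+1}\gtrsim m$.

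The theorem follows, because $g\to\infty$ and $\log N\sim\log(1/h)$. ∎

*Remark 3.* For $s_0<k\le s$, the two extreme regimes are as follows.

| Regime | $\lambda_k^{FV}$ | $\lambda_k^{FE}$ |
|---|---|---|
| $1\ll\log(1/h)\ll\sqrt m$ | $\dfrac{\mu_kh^2\log(1/h)}{\pi m}$ | $\dfrac{\pi\mu_kh^2}{16\log(1/h)}$ |
| $\log(1/h)\gg\sqrt m\gg1$ | $\dfrac{\mu_kh^2}{4\sqrt m}$ | $\dfrac{\mu_kh^2}{4\sqrt m}$ |

The first row is the one met in computations with large contrast. There the FV eigenvalues decay like $1/m$, while the FE eigenvalues do not depend on $m$ to leading order. In the joint limit, however, both matrices have exactly $s$ eigenvalues of size $o(h^2)$. Counted in this way, corner contacts leave the islands separate in both discretizations.

## 7 Numerical illustration

The values in this section come from evaluating the formulas above and are not used in the proofs. For $N=1$ we have $X_0=1$ and $X_1=1/3$. For $N=2$,
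$$
\det(I+xX_0)=(1+x)\Big(1+\frac x7\Big),\qquad \det(I+xX_1)=1+\frac{72x+x^2}{119}.
$$
Theorem 1 gives
$$
\frac{\sigma_1^{FV}}{\sigma^*}=\frac{4x}{3+x^2},\qquad
\frac{\sigma_2^{FV}}{\sigma^*}=\frac{16x(91+5x^2)}{833+702x^2+x^4}.
$$
The first expression agrees with Section 3.1, and the second agrees with direct evaluation of Lemma 1. The next table compares exact values with Theorem 2 and (9), omitting the error terms.

| Quantity | $N$ | Exact | Asymptotic |
|---|---|---|---|
| $\sigma_N^{FV}/\sigma^*$ at $\gamma=1/3$ | 1 | 0.615 | 0.602 |
| $\sigma_N^{FV}/\sigma^*$ at $\gamma=1/3$ | 2 | 0.732 | 0.730 |
| $\sigma_N^{FV}$ at $m=\infty$ | 1 | 2.667 | 2.596 |
| $\sigma_N^{FV}$ at $m=\infty$ | 2 | 3.496 | 3.479 |

For $m=10^4$ and $N=64$, the asymptotic formula gives $\sigma_N^{FV}\approx7.9$ and $\sigma_N^{FE}\approx1.3\times10^3$. The continuous conductance is $100$, and by Theorem 1 it is the geometric mean of the two exact discrete values.

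## References

1. B. Aksoylu, I. G. Graham, H. Klie, R. Scheichl, Towards a rigorously justified algebraic preconditioner for high-contrast diffusion problems, *Comput. Vis. Sci.* 11 (2008), 319–331.
2. B. Aksoylu, Z. Yeter, Robust multigrid preconditioners for cell-centered finite volume discretization of the high-contrast diffusion equation, arXiv:0904.1885 (2009).
3. V. L. Berdichevskii, Heat conduction of checkerboard structures, *Moscow Univ. Mech. Bull.* 40 (1985).
4. S. A. Berggren, D. Lukkassen, A. Meidell, L. Simula, A new method for numerical solution of checkerboard fields, *J. Appl. Math.* 1 (2001).
5. R. V. Craster, Yu. V. Obnosov, Four-phase checkerboard composites, *SIAM J. Appl. Math.* 61 (2001), 1839–1856.
6. E. De Giorgi, Sulla convergenza di alcune successioni d'integrali del tipo dell'area, *Rend. Mat.* 8 (1975), 277–294.
7. R. J. Duffin, The extremal length of a network, *J. Math. Anal. Appl.* 5 (1962), 200–215.
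8. A. M. Dykhne, Conductivity of a two-dimensional two-phase system, *Sov. Phys. JETP* 32 (1971), 63–65.
9. E. Fedele, M. Gebert, On determinants identity minus Hankel matrix, arXiv:1808.08009 (2018).
10. I. G. Graham, M. J. Hagger, Unstructured additive Schwarz–conjugate gradient method for elliptic problems with highly discontinuous coefficients, *SIAM J. Sci. Comput.* 20 (1999), 2041–2066.
11. I. Kay, H. E. Moses, Reflectionless transmission through dielectrics and scattering potentials, *J. Appl. Phys.* 27 (1956), 1503–1508.
12. J. B. Keller, A theorem on the conductivity of a composite medium, *J. Math. Phys.* 5 (1964), 548–549.
13. J. B. Keller, Effective conductivity of periodic composites composed of two very unequal conductors, *J. Math. Phys.* 28 (1987), 2516–2520.
14. R. B. Kellogg, On the Poisson equation with intersecting interfaces, *Applicable Anal.* 4 (1975), 101–129.
15. Q. Liang, C. Ma, Z. Wu, X. Xu, A Dirichlet–Neumann preconditioner for finite element discretizations of elliptic problems with highly discontinuous coefficients, arXiv:2612.22366 (2026).
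16. G. W. Milton, Proof of a conjecture on the conductivity of checkerboards, *J. Math. Phys.* 42 (2001), 4873–4882.
17. S. Mortola, S. Steffé, Un problema di omogeneizzazione bidimensionale, *Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.* 78 (1985), 77–82.
18. R. K. Romeu, B. Noetinger, Calculation of internodal transmissivities in finite difference models of flow in heterogeneous porous media, *Water Resour. Res.* 31 (1995), doi:10.1029/94WR02422.
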